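\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{result}{Result}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\w}{\bm{w}}
\newcommand{\x}{\bm{x}}
\newcommand{\xq}{\bm{x}_{\mathrm{test}}}
\newcommand{\bk}{\bm{k}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bz}{\bm{z}}
\newcommand{\be}{\bm{e}}
\newcommand{\bo}{\bm{o}}
\newcommand{\bn}{\bm{n}}
\newcommand{\ze}{\bm{\zeta}}
\newcommand{\De}{\bm{\Delta}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eopt}{e_{\mathrm{ICL}}}
\newcommand{\estd}{e_{\mathrm{ICL}}^{\mathrm{std}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\He}{He}

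\title{How much of a nonlinear teacher can\\ the gated delta rule learn in-context?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A reduced linear-attention block responds to a single-index teacher $y=f(\w^\top\x)+\varepsilon$ only through the linear Hermite mode of $f$. We determine how far gating and the delta rule lift this limitation. We study a reduced recurrent layer with isotropic tasks and Gaussian covariates. Its keys are the covariates, its gates and values are arbitrary functions of labels and positions, and it has any number of interacting channels. A nonlinear readout follows, subject to a bound on its sensitivity. For contexts proportional to the dimension $d$, we compute the smallest error of any such layer. It is given by a scalar differential equation driven by the law of $\Var(\w^\top\x\mid y)$, and one channel attains it. For even $f$, normalised keys and subpolynomial sensitivity, the optimal error drops from its trivial value to the noise level at context length $d^{s-1}\log d/\Lambda$, where $s$ is the generative exponent and $\Lambda$ is explicit. Without key normalisation, these layers do not learn teachers with $s\ge3$ at any polynomial context length.
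\end{abstract}

\section{Introduction}

A linear-attention block summarises its prompt by a sum of key--value products, which makes its in-context learning (ICL) error exactly computable in high dimension \citep{lu2025}. \citet{letey2026} carried this theory over to single-index teachers and found that every Hermite mode except the first acts as label noise. A nonlinear readout recovers part of the higher modes, provided the linear mode is present \citep{gu2026}, while a stack of non-causal linear-attention layers cannot beat the best affine predictor \citep{sun2025}. The linear-attention layers in current use have two further mechanisms: input-dependent gates \citep{yang2024}, and the delta rule, which erases along the current key before writing \citep{schlag2021,yang2025}. Letey et al.\ cite these mechanisms as a reason to ask what a block can extract on its own, but their model contains neither.

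Gating is known to reweight examples in linear regression \citep{li2025} and to allow feature learning for low-dimensional single-index targets \citep{oh2025}. Once its gates are fixed, a delta-rule channel is an online algorithm, closely related to least mean squares and to the rule of \citet{oja1982}. Such algorithms can be described by order-parameter equations \citep{wang2017}, and the update of a single weight vector can be optimised within those equations \citep{kinouchi1992}. Sample sizes near $d\log d$ and $d^{s-1}$ are also familiar from online gradient descent \citep{benarous2021,tan2023,joshi2025}. These results do not say what a whole layer can do, since its many channels can carry momentum, average over time scales and cancel one another's noise. The optimality theory of \citet{celentano2020} does cover a whole class of algorithms, but for a fixed number of full-batch iterations.

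We find the optimal error of a reduced gated delta-rule layer. Its keys are the covariates, its gates and values depend on labels and positions, and its readout has controlled sensitivity. The number of channels is unrestricted. Result~\ref{res:main} gives the optimum in the proportional limit for every square-integrable link. Result~\ref{res:even} locates the context length at which an even link is learned, including the leading constant. Result~\ref{res:never} shows what is lost without key normalisation or without erasure. To our knowledge, these are the first matching upper and lower bounds for delta-rule layers on nonlinear tasks.

The intuition is that a write is linear in the key and an erasure is quadratic in it. A gate that sees the label can therefore use the conditional mean and variance of $\w^\top\x$ given $y$. These are the statistics behind inverse regression \citep{li1991,cook1991} and spectral estimators \citep{mondelli2019,luo2019}. Our main tool is an orthogonality principle which shows that one channel exhausts them: its residual is almost orthogonal to everything that any layer in the class can write.

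\section{Setup}

\paragraph{Single-index tasks.}
The task $\w$ is uniform on the unit sphere of $\R^d$. A prompt consists of $\ell$ examples $(\x_t,y_t)$ and a query $\xq$. The covariates are independent $\cN(\bm0,I_d)$ vectors, and
\begin{equation}
y_t=f(\w^\top\x_t)+\varepsilon_t,\qquad y_{\mathrm{test}}=f(\w^\top\xq)+\varepsilon_{\mathrm{test}},
\end{equation}
with independent $\cN(0,\rho)$ noise, $\rho\ge0$. The link and the noise level stay fixed as $d\to\infty$.

\paragraph{Nonlinearity.}
Let $g\sim\cN(0,1)$ and $y=f(g)+\varepsilon$. We assume only that $0<\Var f(g)<\infty$. Write $f=\sum_m a_mh_m$ in the orthonormal Hermite basis $h_m=\He_m/\sqrt{m!}$, and put
\begin{equation}
\mu(y)=\E[g\mid y],\qquad v(y)=\Var(g\mid y),\qquad
\cE(q)=\rho+\sum_{m\ge1}a_m^2(1-q^m).
\end{equation}
Thus $\cE(q)$ is the best error in predicting $y$ from a variable that is jointly Gaussian with $g$, with squared correlation $q$. A constant predictor achieves $\cE(0)$, and $\cE(1)=\rho$. The generative exponent $s$ of \citet{damian2024} is the smallest $m\ge1$ for which $\E[\He_m(g)\mid y]$ is not almost surely zero. It is finite because $a_m\neq0$ for some $m\ge1$, and it is even when $f$ is even.

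\paragraph{Reduced gated delta-rule layer.}
The keys are either \emph{raw}, $\bk_t=\x_t$, or \emph{normalised}, $\bk_t=\sqrt d\,\x_t/\|\x_t\|$. A layer with $H$ channels has a state $U_t\in\R^{d\times H}$, with $U_0=0$ and
\begin{equation}\label{eq:layer}
U_t=U_{t-1}A_t+\bk_t\big(\bk_t^\top U_{t-1}B_t+\bm c_t^\top\big).
\end{equation}
The forget gates $A_t\in\R^{H\times H}$, erase gates $B_t\in\R^{H\times H}$ and values $\bm c_t\in\R^H$ are arbitrary measurable functions of $t$ and of all the context labels. They may depend on $d$, $\ell$, $f$ and $\rho$, and so may $H$. We call the layer \emph{standard} if each column evolves separately, with the gate ranges of Gated DeltaNet \citep{yang2025}:
\begin{equation}\label{eq:standard}
\bu_t=\omega_t\Big(I_d-\frac{\beta_t}{d}\bk_t\bk_t^\top\Big)\bu_{t-1}+c_t\bk_t,
\qquad \omega_t,\beta_t\in[0,1].
\end{equation}
Different columns may use different gates.

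The matrix gates in \eqref{eq:layer} also allow momentum and iterate averaging. With normalised keys they describe a causal stack of any depth in which context tokens use their keys as queries and values are affine in the outputs of earlier layers. Indeed, $\|\bk_t\|^2=d$, so all those outputs are affine in $U_{t-1}^\top\bk_t$.

\paragraph{Predictor.}
The $j$th column $\bu^{(j)}$ of $U_\ell$ is read with an arbitrary query map $Q_j:\R^d\to\R^d$:
\begin{equation}
o_j=\ip{\bu^{(j)}}{Q_j(\xq)},\qquad \widehat y=F(\bo,\xq,y_1,\dots,y_\ell).
\end{equation}
If $F$ is $L$-Lipschitz in $\bo$, uniformly in its other arguments, we call $L^2\,\E\|\bo\|^2$ the \emph{sensitivity} of the predictor. It is unchanged when a common scale factor is moved between $\bo$ and $F$. Some bound of this kind is necessary, since $d\ell$ channels could pass every key to the readout and leave all the learning to it. The predictor of \citet{letey2026} is the case $H=1$, $A_t=1$, $B_t=0$, $c_t\propto y_t$, with $Q_1$ linear and $F$ affine in $o_1$.

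Fix a budget $S_d\to\infty$, which may grow arbitrarily slowly. Let $\eopt$ be the infimum of $\E(y_{\mathrm{test}}-\widehat y)^2$ over all predictors of sensitivity at most $S_d$, and let $\estd$ be the infimum over those with a standard layer. A lower bound on $\eopt$ applies to any pretrained weights within the budget, whatever the number of pretraining prompts or tasks.

\section{Theoretical results and analysis}

For $r\ge0$ define
\begin{equation}\label{eq:Psi}
\Psi(r)=\E\left[\mu(y)^2+\frac{r\,(1-v(y))^2}{1+r\,v(y)}\right]
=(1+r)\,\E\left[\frac{1-v(y)}{1+r\,v(y)}\right].
\end{equation}
The two expressions agree because $\E\mu^2=\E(1-v)$. The first shows that $\Psi$ is nonnegative, nondecreasing and Lipschitz. Let $r(\cdot)$ be the unique solution of
\begin{equation}\label{eq:ode}
r'(\alpha)=\Psi(r(\alpha)),\qquad r(0)=0.
\end{equation}

\begin{result}[Optimal ICL error in the proportional limit]\label{res:main}
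Suppose that $\ell/d\to\alpha\in(0,\infty)$ and that $S_d\le d^{1-\eta}$ for some $\eta>0$. For raw or normalised keys,
\begin{equation}
\lim\eopt=\lim\estd=\cE(q),\qquad q=\frac{r(\alpha)}{1+r(\alpha)}.
\end{equation}
The same limit is attained, with a suitable scalar readout, by the single channel
\begin{equation}\label{eq:best}
\bu^*_t=\Big(1-\frac{b_t}{d}\Big)\bu^*_{t-1}+\frac{\phi_t}{d}\bk_t,\qquad
\phi_t=\mu(y_t)+b_t\big(\bk_t^\top\bu^*_{t-1}-r_{t-1}\,\mu(y_t)\big),
\end{equation}
where $r_t=r(t/d)$ and $b_t=(v(y_t)-1)/(1+r_{t-1}v(y_t))$.
\end{result}

All three results are proved in Appendix~\ref{app:derivation}. Result~\ref{res:main} says that the alignment a layer can reach depends on the teacher only through the law of $v(y)$. Extra channels, momentum and the stacks described above do not improve it. The optimal erase strength $-b_t$ is largest for labels that pin down the index. It is negative for labels that leave the index more uncertain than it was beforehand. A standard layer imitates a negative strength by combining several channels.

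\paragraph{Nonlinearity is no longer noise.}
The equivalence of \citet{letey2026} replaces $f$ by a linear teacher with slope $a_1$ and noise $\rho_{\mathrm{nonlinear}}=\rho+\sum_{m\ne1}a_m^2$. That teacher has the constant conditional variance $v_0=\rho_{\mathrm{nonlinear}}/(a_1^2+\rho_{\mathrm{nonlinear}})$. For the true teacher, $\E v\le\min_c\E(g-cy)^2=v_0$. For $r>0$, the function $v\mapsto(1-v)/(1+rv)$ is decreasing and strictly convex. Hence the true teacher has a strictly larger $\Psi(r)$ than its linear proxy, unless $v\equiv v_0$.

The gap can be large. For the noiseless ReLU, $v=0$ on half of the examples and $v<1$ on the rest. Then $\Psi(r)\ge(1+r)/2$, so $1-q\le e^{-\alpha/2}$. For the proxy, $1-q$ decays only like $1/\alpha$. The ungated learner with nonlinear readout of \citet{gu2026} also has an error of the form $\cE(q)$ with $1-q$ of order $1/\alpha$.

\paragraph{Phase transition in context length.}
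If $f$ is even, then $\mu\equiv0$ and $r\equiv0$, so nothing is learned in the proportional limit. Learning occurs later, and abruptly. For even $f$ put
\begin{equation}
\chi(y)=(-1)^{s/2-1}\,\E[\He_s(g)\mid y],\qquad
\Lambda=\E\,\chi^2,\qquad \Lambda_{\mathrm{std}}=\E\min(\chi,0)^2.
\end{equation}
Both constants are positive, because $\chi$ has mean zero and is not zero.

\begin{result}[Sharp threshold for even links]\label{res:even}
Let $f$ be even and $S_d=d^{o(1)}$. Suppose that the keys are normalised, or that they are raw and $s=2$. Put $\ell_*=d^{s-1}\log d/\Lambda$. For every fixed $\eta\in(0,1)$,
\begin{equation}
\eopt\longrightarrow
\begin{cases}
\cE(0),&\ell\le(1-\eta)\,\ell_*,\\[1mm]
\rho,&\ell\ge(1+\eta)\,\ell_*.
\end{cases}
\end{equation}
The same statement holds for $\estd$, with $\Lambda_{\mathrm{std}}$ in place of $\Lambda$.
\end{result}

All Hermite modes are thus learned at the same context length. When $s=2$ we have $\chi=v-1$, and $d/\Lambda$ is the weak-recovery threshold of the best spectral estimator \citep{mondelli2019,luo2019}. The recurrent layer pays exactly a factor $\log d$ over it.

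The sign constraint on the erase gate, which is free in Result~\ref{res:main}, now has a price. For $f(g)=g^2$ and $\rho=0$, we have $\Lambda=2$ and $\Lambda_{\mathrm{std}}\approx0.397$. The threshold is $\frac12d\log d$ when negative erase strengths are allowed, and about $2.52\,d\log d$ for standard layers.

\paragraph{What normalisation and erasure supply.}
Removing either ingredient makes whole classes of teachers invisible.

\begin{result}[Teachers that are not learned]\label{res:never}
Suppose that $\log\ell\le d^{o(1)}$ and that $S_d\le d^{1-\eta}$ for some $\eta>0$.
\begin{enumerate}
\item[(a)] If the keys are raw and $s\ge3$, then $\eopt\to\cE(0)$.
\item[(b)] If $f$ is even, the optimal error over layers with $B_t\equiv0$ tends to $\cE(0)$, for either type of key.
\end{enumerate}
\end{result}

For example, $f(g)=g^2e^{-g^2}$ has $s=4$ \citep{damian2024}. With raw keys it is not learned at any polynomial context length. With normalised keys it is learned at $d^3\log d/\Lambda$. Dividing by $\|\x\|$ changes a key by a relative amount of only $d^{-1/2}$, but it mixes higher moments of $g$ into the second moment of the key, where the erase gate can reach them.

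\section{Conclusion}

We have computed the best that a reduced gated delta-rule layer can do on single-index tasks, for every link in the proportional limit and for even links at longer contexts. The layer extracts the conditional mean and variance of its keys given the label. Higher conditional moments must be supplied by the surrounding architecture, and key normalisation does this for every even link, at a cost in context length that we determine exactly. Our results concern optimal weights within a sensitivity budget. They leave open whether pretraining finds these weights, and what is gained from learned key matrices or from gates and values that depend on the covariates.

\appendix

\section{Conditional law of a key}\label{app:key}

Write $\bu_\perp$ for the projection of $\bu$ onto $\w^\perp$. For one example, let $g=\w^\top\x$ and $R=\|\x_\perp\|^2$. Then $R$ is chi-squared with $d-1$ degrees of freedom and is independent of $(g,y)$. Decompose the key as $\bk=\gamma\w+\ze$ with $\ze\perp\w$. For raw keys, $\gamma=g$ and $\|\ze\|^2=R$. For normalised keys,
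\[
\gamma=g\sqrt{d/(g^2+R)},\qquad \|\ze\|^2=d-\gamma^2 .
\]
In both cases, given $\w$, the direction of $\ze$ is uniform in $\w^\perp$ and independent of $(\gamma,\|\ze\|,y)$. Define
\[
\nu(y)=\frac{\E[\|\ze\|^2\mid y]}{d-1},\qquad
\delta(y)=\E[\gamma^2\mid y]-\nu(y),\qquad
\tilde\mu(y)=\frac{\E[\|\ze\|^2\gamma\mid y]}{\E[\|\ze\|^2\mid y]},
\]
so that $\E[\bk\bk^\top\mid\w,y]=\nu I_d+\delta\,\w\w^\top$.

Call the labels \emph{regular} if $\E[e^{g^2/4}\mid y=y_t]\le d\ell$ for all $t\le\ell$. Since $\E e^{g^2/4}=\sqrt2$, this has probability at least $1-\sqrt2/d$. Whenever we use regularity we have $\log\ell\le d^{o(1)}$. The symbol $\tO$ hides fixed powers of $\log(d\ell)$, so $\tO(1)\le d^{o(1)}$. Given a regular label, $g$ has the tail bound $\Pr(|g|>x)\le d\ell\,e^{-x^2/4}$. Also $|\sqrt{d/(g^2+R)}-1|\le(|R-d|+g^2)/R$. Hence, for every fixed $p$ and every vector $\bm a$, the conditional $L^p$ norms satisfy
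\begin{equation}\label{eq:moments}
\begin{gathered}
\|g\|_p+\|\gamma\|_p=\tO(1),\qquad \|\ip{\ze}{\bm a}\|_p=O(\|\bm a_\perp\|),\\
\|\gamma-g\|_p+\big\|\,\|\ze\|^2/d-1\big\|_p=\tO(d^{-1/2}).
\end{gathered}
\end{equation}
In particular $\nu=1+\tO(d^{-1/2})$, and $\mu,v,\delta,\tilde\mu$ are $\tO(1)$. These estimates, and the $o(1)$ terms derived from them, are uniform over regular labels. Without conditioning on the label, \eqref{eq:moments} holds with $O$ in place of $\tO$. By Jensen's inequality, $\mu(y)$ and $v(y)$ have finite moments of all orders.

\begin{lemma}[Spike in the second moment]\label{lem:spike}
Under the assumptions of Result~\ref{res:even}, $d^{s/2-1}\delta=\chi+O(1/d)$ in $L^2$.
\end{lemma}

\begin{proof}
For raw keys and $s=2$ we have $\delta=v-1=\chi$. For normalised keys, $\E\gamma^2=1$ and $\delta=\frac d{d-1}(\E[\gamma^2\mid y]-\E\gamma^2)$. Moreover,
\[
\Big|\gamma^2-d\sum_{j=1}^{s/2}(-1)^{j-1}(g^2/R)^j\Big|\le d\,(g^2/R)^{s/2+1},
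\qquad \E R^{-j}=d^{-j}(1+O(1/d)).
\]
By the definition of $s$, the difference $\E[g^{2j}\mid y]-\E g^{2j}$ vanishes for $2j<s$ and equals $\E[\He_s(g)\mid y]$ for $2j=s$. The remainder contributes $O(d^{-s/2})$ in $L^2$.
\end{proof}

\section{Population averages}\label{app:averages}

Define linear spaces of random vectors by $\cV_0=\{\bm0\}$ and
\[
\cV_t=\{\bu+\bk_t(\bk_t^\top\bu'+c):\ \bu,\bu'\in\cV_{t-1},\ c\in\R\}.
\]
Once the labels are fixed, the gates are constants, and every column of $U_t$ lies in $\cV_t$. We prove inequalities on the whole of $\cV_t$, which is why the number of channels never appears.

Except in Lemma~\ref{lem:ode}, expectations in this appendix are conditional on $\w$ and on a regular sequence of labels. The keys remain independent under this conditioning. Put $N(\bu)^2=\E\|\bu_\perp\|^2$. We drop the index $t$ from quantities belonging to the current example, and ``the past'' means $\bk_1,\dots,\bk_{t-1}$. Every element of $\cV_t$ can be written as
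\begin{equation}\label{eq:step}
\bu^+=\bu-\nu\bu'+\psi\,\bk,\qquad \psi=\bk^\top\bu'+c,\qquad \bu,\bu'\in\cV_{t-1}.
\end{equation}
For such a representation, put
\[
m'=\ip{\w}{\bu'},\qquad \tilde c=c+\tilde\mu\,m',\qquad \sigma^2=N(\bu')^2+\E\,\tilde c^{\,2},
\]
so that $\psi=(\gamma-\tilde\mu)m'+\ip{\ze}{\bu'}+\tilde c$.

\begin{lemma}[Noise created by an update]\label{lem:cost}
We have $N(\bu^+)^2\ge N(\bu)^2+d_1\sigma^2$, where $d_1=(1-o(1))d$ does not depend on $t,\bu,\bu',c$.
\end{lemma}

\begin{proof}
Given the past, $\psi\ze$ has mean $\nu\bu'_\perp$, so $\bu^+_\perp$ has mean $\bu_\perp$. Averaging first over the direction of $\ze$, its total conditional variance is
\[
\E\big[\|\ze\|^2(\gamma m'+c)^2\,\big|\,\text{past}\big]+\Big(\frac{\E\|\ze\|^4}{d-1}-\nu^2\Big)\|\bu'_\perp\|^2
\ \ge\ (d-1)\nu\,\tilde c^{\,2}+(d-2)\nu^2\|\bu'_\perp\|^2 .
\]
Here we applied Jensen's inequality to both terms, in the first under the law tilted by $\|\ze\|^2$. Now take expectations and use $\nu=1+o(1)$.
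\end{proof}

\begin{lemma}[Growth of alignment without a conditional mean]\label{lem:growth}
Suppose that $f$ is even, or that the keys are raw and $s\ge2$. For all $\bu\in\cV_\ell$,
\begin{equation}\label{eq:growth}
\E\ip{\w}{\bu}^2\le d^{-1+o(1)}\exp\Big(\frac{1+o(1)}{d}\sum_{t\le\ell}\delta(y_t)^2\Big)\,\E\|\bu\|^2 .
\end{equation}
For a column of a standard layer, $\delta$ may be replaced by $\min(\delta,0)$. For a column of a layer with $B_t\equiv0$, it may be replaced by $0$.
\end{lemma}

\begin{proof}
The assumption gives $\E\gamma=\tilde\mu=0$ for each example. Let $K=\tO(1)$ be sufficiently large, and put
\[
d_2=d_1-\frac d{\log d},\qquad \theta_0=\frac{K\log d}{d},\qquad
\theta_t=\theta_{t-1}\Big(1+\frac{\delta(y_t)^2}{d_2}\Big).
\]
We show that $\E\ip{\w}{\bu}^2\le\theta_\ell\,\E\|\bu\|^2$. This is trivial if $\theta_\ell>1$. Otherwise we prove by induction that $\E\ip{\w}{\bu}^2\le\theta_tN(\bu)^2$ on $\cV_t$.

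Given the past, $\ip{\w}{\bu^+}$ has mean $\ip{\w}{\bu}+\delta m'$. By \eqref{eq:moments}, its variance is at most $\E[\gamma^2\psi^2\mid\text{past}]\le\frac K2(\|\bu'\|^2+c^2)$. The induction hypothesis gives $\E\|\bu'\|^2\le2N(\bu')^2$. The triangle and Cauchy--Schwarz inequalities therefore give
\begin{align*}
\E\ip{\w}{\bu^+}^2
&\le\theta_{t-1}\big(N(\bu)+|\delta|\sigma\big)^2+K\sigma^2\\
&\le\theta_{t-1}\Big(1+\frac{\delta^2}{d_2}\Big)\big(N(\bu)^2+d_2\sigma^2\big)+\theta_t\frac{d}{\log d}\,\sigma^2
=\theta_t\big(N(\bu)^2+d_1\sigma^2\big).
\end{align*}
Lemma~\ref{lem:cost} closes the induction.

For a standard layer, run the induction along one column. In \eqref{eq:step} we then have $\bu=\omega(1-\beta\nu/d)\bu_{t-1}$ and $\bu'=-\omega\beta\bu_{t-1}/d$, so
\[
\ip{\w}{\bu}+\delta m'=\omega\big(1-\beta(\nu+\delta)/d\big)\ip{\w}{\bu_{t-1}}.
\]
If $\delta\ge0$, this is at most $|\ip{\w}{\bu}|$ in absolute value, because $\nu+\delta\le d$. The term $|\delta|\sigma$ can thus be dropped at such steps. If $B_t\equiv0$, run the induction on the span of the keys, where $\bu'=\bm0$ and the term can always be dropped.
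\end{proof}

For the rest of this appendix $\ell/d\to\alpha$. Write the channel \eqref{eq:best} as $\bu_t^*=m_t\w+\bz_t$ with $\bz_t\perp\w$, and let $D_t=|m_t-r_t|+\big|\|\bz_t\|^2-r_t\big|$.

\begin{lemma}[Order parameters of the optimal channel]\label{lem:ode}
Without conditioning on the labels, $\max_{t\le\ell}D_t=O_P(d^{-1/2})$.
\end{lemma}

\begin{proof}
Condition on $\w$ and the first $t-1$ examples. Write $m,\bz,r,D$ for the values at time $t-1$, and suppose that $D\le1$. The increments are
\begin{equation}\label{eq:increments}
m_t-m=\frac{\phi\gamma-bm}{d},\qquad \De:=\bz_t-\bz=\frac{\phi\,\ze-b\,\bz}{d}.
\end{equation}
Since $|b|\le|v-1|$, in every $L^p$ we have $\phi=\mu+b\big(r(g-\mu)+\ip{\ze}{\bz}\big)+O(D+d^{-1/2})$. It follows that $\E\De=\E[b(\nu-1)]\bz/d$ has norm $O(d^{-3/2})$, and that
\begin{align*}
d\,\E(m_t-m)&=\E\big[\mu^2+br(v-1)\big]+O(D+d^{-1/2}),\\
d\,\E\|\De\|^2&=\E\big[\mu^2+b^2(r^2v+r)\big]+O(D+d^{-1/2}).
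\end{align*}
Both expectations on the right equal $\Psi(r)$, while $r_t-r=\Psi(r)/d+O(d^{-2})$. So the increments of $m_t-r_t$ and $\|\bz_t\|^2-r_t$ have conditional mean $O(D/d+d^{-3/2})$. Their conditional second moments are $O(d^{-2})$. Stop the process when $D_t$ first exceeds $1$. Doob's inequality bounds the martingale parts by $O_P(d^{-1/2})$ uniformly in $t\le\ell$, and Gr\"onwall's inequality gives the same bound for the stopped $D_t$. In particular, the probability of stopping tends to zero.
\end{proof}

Let $G_t$ be the event that $D_j\le d^{-1/2}\log d$ for all $j\le t$. Fix $C_0>\alpha\,\E(v-1)^2$.

\begin{lemma}[Orthogonality principle]\label{lem:orth}
Suppose that the labels are regular and $\sum_t(v(y_t)-1)^2\le C_0d$. Then, uniformly over $\bu\in\cV_\ell$,
\[
\E\big[\bm1_{G_\ell}\ip{\bu}{\w-\bz_\ell}^2\big]\le\tO(1/d)\,N(\bu)^2 .
\]
\end{lemma}

\begin{proof}
We prove by induction that $\E[\bm1_{G_t}\ip{\bu}{\w-\bz_t}^2]\le\theta_tN(\bu)^2$ on $\cV_t$, for an increasing sequence $\theta_t\le1$ chosen below. Write $\bz=\bz_{t-1}$, $r=r_{t-1}$ and $\bm p=\w-\bz$. By \eqref{eq:step} and \eqref{eq:increments},
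\begin{equation}\label{eq:expand}
\ip{\bu^+}{\w-\bz_t}=\ip{\bu-\nu\bu'}{\bm p}-\ip{\bu-\nu\bu'}{\De}+\psi W,
\qquad W=\ip{\bk}{\bm p-\De}.
\end{equation}
Condition on a past in $G_{t-1}$. In $L^4$, we have $\ip{\bk}{\De}=\phi+\tO(d^{-1/2})$ by \eqref{eq:moments}, and hence
\[
W=(1-br)(\gamma-\mu)-(1+b)\ip{\ze}{\bz}+\tO(d^{-1/2}).
\]
Put $Z=\|\bu'\|+|\tilde c|+\|\bu_\perp\|/d$. Then $\|\psi\|_4=\tO(1)Z$, and
\begin{align*}
\E[\psi W\mid\text{past}]&=(1-br)\,v\,m'-(1+b)\ip{\bu'}{\bz}+\tO(d^{-1/2})Z\\
&=(1+b)\ip{\bu'}{\bm p}+\tO(d^{-1/2})Z .
\end{align*}
The second line uses $(1-br)v=1+b$, which is the identity that determines the gate in \eqref{eq:best}. The middle term of \eqref{eq:expand} has conditional mean $\tO(d^{-3/2})(\|\bu_\perp\|+\|\bu'\|)$ and conditional $L^2$ norm $\tO(d^{-1})(\|\bu_\perp\|+\|\bu'\|)$. Altogether, \eqref{eq:expand} has conditional mean
\[
\ip{\bu}{\bm p}+b\ip{\bu'}{\bm p}+\tO(d^{-1/2})Z
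\]
and conditional variance $\tO(1)Z^2$.

Now $m'=\ip{\bu'}{\bm p}+\ip{\bu'_\perp}{\bz}$, and $\|\bz\|=O(1)$ on $G_{t-1}$. The induction hypothesis therefore gives $\|\bm1_{G_{t-1}}Z\|_2=O(\sigma+N/d)$, where $N=N(\bu)$. Since $G_t\subset G_{t-1}$, there is $K=\tO(1)$ such that
\[
\E\big[\bm1_{G_t}\ip{\bu^+}{\w-\bz_t}^2\big]
\le\Big(\sqrt{\theta_{t-1}}\,(N+|b|\sigma)+\frac K{\sqrt d}\Big(\sigma+\frac Nd\Big)\Big)^2+K^2\Big(\sigma+\frac Nd\Big)^2 .
\]
Take $\theta_0=16K^2/d$. By Cauchy--Schwarz, the first term is then at most
\[
\theta_{t-1}\Big(\big(1+\tfrac1d\big)N+(1+|b|)\sigma\Big)^2
\le\theta_{t-1}\Big(\big(1+\tfrac1d\big)^2+\tfrac4d(1+|b|)^2\Big)\Big(N^2+\tfrac d4\sigma^2\Big),
\]
and the second is at most $\theta_{t-1}(d\sigma^2+N^2/d)/8$. Their sum is at most $\theta_t(N^2+d\sigma^2/2)$, where $\theta_t=\theta_{t-1}(1+C(1+b_t^2)/d)$ for an absolute constant $C$. By Lemma~\ref{lem:cost}, this is at most $\theta_tN(\bu^+)^2$. Finally $\sum_tb_t^2\le C_0d$, so $\theta_\ell=O(\theta_0)=\tO(1/d)$, which is below $1$ for large $d$.
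\end{proof}

\section{Derivation of the ICL formulas}\label{app:derivation}

Expectations are now unconditional. An orthogonal matrix acts simultaneously on $\w$ and the context covariates, leaving the labels unchanged. This action preserves their joint law and rotates every column of $U_\ell$.

\begin{lemma}[A direction missing from the state]\label{lem:reflect}
Consider a sequence of predictors of sensitivity at most $S_d$. Let $\be$ be a unit vector determined by $\w$ and the context, which rotates with them, and let $G$ be an invariant event determined by them. Suppose that $\Pr(G)\to1$, that $\ip{\be}{\w}\to\sqrt{1-q}$ in probability, and that
\[
\E\big[\bm1_G\ip{\bu^{(j)}}{\be}^2\big]\le\theta\,\E\|\bu^{(j)}\|^2\qquad\text{for all }j.
\]
If $S_d(\theta+1/d)\to0$, then $\liminf\E(y_{\mathrm{test}}-\widehat y)^2\ge\cE(q)$.
\end{lemma}

\begin{proof}
Draw an independent $\bm\xi\sim\cN(\bm0,I_d)$, and put
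\[
\be'=\frac{\bm\xi}{\|\bm\xi\|},\qquad \bn=\frac{\be-\be'}{\|\be-\be'\|},\qquad T=I_d-2\bn\bn^\top .
\]
Apply the reflection $T$ to $\w$ and the context, but not to $\xq$. The construction commutes with simultaneous orthogonal transformations of $\w$, the context and $\bm\xi$, so the reflected configuration has an invariant law. It also lies in the same orbit as the original. An invariant law is determined by the law of its orbit, so the two configurations have the same law. We may therefore compute the error using the task $T\w$ and the reflected outputs $\bo'$.

\emph{The prediction barely moves.} We have $o'_j-o_j=-2\ip{\bn}{\bu^{(j)}}\ip{\bn}{Q_j(\xq)}$. Let $G'=G\cap\{\|\be-\be'\|\ge1\}$, whose probability tends to one. Averaging over a simultaneous rotation gives $\E o_j^2=\E\|\bu^{(j)}\|^2\,\E\|Q_j\|^2/d$ and
\[
\E\big[\bm1_{G'}(o'_j-o_j)^2\big]=4\,\E\big[\bm1_{G'}\ip{\bn}{\bu^{(j)}}^2\big]\frac{\E\|Q_j\|^2}{d}\le8\Big(\theta+\frac1d\Big)\E o_j^2 .
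\]
Summing over $j$ and using the sensitivity bound, the reflected prediction $\widehat y'$ satisfies $\widehat y'-\widehat y\to0$ in probability.

\emph{The target acquires fresh randomness.} Since $\ip{\be'}{\w}$ and $\ip{\be'}{\be}$ tend to zero,
\begin{align*}
\ip{T\w}{\xq}&=\big\langle\w-\ip{\be}{\w}\be,\xq\big\rangle+\ip{\be}{\w}\ip{\be'}{\xq}+o_P(1)\\
&=\sqrt q\,g_0+\sqrt{1-q}\,g_1+o_P(1).
\end{align*}
Here $g_0$ is the coordinate of $\xq$ along $\w-\ip{\be}{\w}\be$ (along $\w$ if this vector vanishes), and $g_1=\ip{\bm\xi}{\xq}/\|\xq\|$. Both are standard Gaussian, and $g_1$ is independent of $(g_0,\widehat y)$. Put $\tilde g=\sqrt q\,g_0+\sqrt{1-q}\,g_1$. Both $\tilde g$ and $\ip{T\w}{\xq}$ are exactly standard Gaussian. Approximating $f$ in $L^2$ by Lipschitz functions thus gives $f(\ip{T\w}{\xq})-f(\tilde g)\to0$ in probability.

The function $x\mapsto\min(x^2,M)$ is bounded and uniformly continuous. Consequently
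\[
\liminf\E\big(\widehat y'-f(\ip{T\w}{\xq})\big)^2\ge\E_{g_0}\inf_{a\in\R}\E_{g_1}\min\big((a-f(\tilde g))^2,M\big).
\]
As $M\to\infty$, the inner infimum increases to $\Var(f(\tilde g)\mid g_0)$, because near-minimisers stay bounded and Fatou's lemma applies. The expectation of this variance is $\sum_{m\ge1}a_m^2(1-q^m)$. The test noise adds $\rho$.
\end{proof}

\begin{proof}[Proof of Result~\ref{res:main}]
\emph{Lower bound.} Take $\be=(\w-\bz_\ell)/\|\w-\bz_\ell\|$. Let $G$ be the event that $G_\ell$ and the label conditions of Lemma~\ref{lem:orth} hold. Lemma~\ref{lem:ode} and the law of large numbers give $\Pr(G)\to1$ and
\[
\ip{\be}{\w}=(1+\|\bz_\ell\|^2)^{-1/2}\longrightarrow\sqrt{1-q}.
\]
Since $\|\w-\bz_\ell\|\ge1$, averaging Lemma~\ref{lem:orth} over $\w$ and the labels gives the hypothesis of Lemma~\ref{lem:reflect} with $\theta=\tO(1/d)$, for every layer. Hence $\liminf\eopt\ge\cE(q)$.

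\emph{One channel.} Given the earlier examples, an increment of \eqref{eq:best} has mean of norm $O(1+\|\bu^*_{t-1}\|)/d$ and second moment $O(1+\|\bu^*_{t-1}\|^2)/d$. Therefore
\begin{equation}\label{eq:energy}
\E\|\bu^*_t\|^2\le(1+C/d)\,\E\|\bu^*_{t-1}\|^2+C/d,\qquad\text{and so}\qquad\E\|\bu^*_\ell\|^2=O(1).
\end{equation}
Let $o=\ip{\bu^*_\ell}{\xq}$ and $r=r(\alpha)$. By Lemma~\ref{lem:ode}, $(o,\w^\top\xq)$ converges to a centred Gaussian pair with variances $r^2+r$ and $1$ and covariance $r$. For a bounded Lipschitz function $\tilde f$, use the readout
\[
F(o)=\E_{g_1\sim\cN(0,1)}\,\tilde f\Big(\frac{o}{1+r}+\sqrt{1-q}\,g_1\Big).
\]
Its sensitivity is $O(1)$, and hence eventually below $S_d$. Its limiting error tends to $\cE(q)$ as $\tilde f\to f$ in $L^2$.

\emph{Standard layers.} First merge all labels with $v(y)>M$ into one symbol, and compute $\mu$ and $v$ for this coarser label. The new conditional variance is bounded. By the second form of \eqref{eq:Psi}, $\Psi(r)$ changes by at most $2(1+r)\E[(1+g^2)\bm1_{v>M}]$, so the change in $r(\alpha)$ vanishes as $M\to\infty$. The proofs of Lemma~\ref{lem:ode} and \eqref{eq:energy} apply unchanged to the coarser label. We may thus assume that $-1\le b_t\le\bar b$ for a constant $\bar b\ge1$.

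For $\tau\in\mathbb C$, put $b_t(\tau)=\min(b_t,0)+\tau\max(b_t,0)$, and let $\bu(\tau)$ be the final state of
\[
\bu_t=\bu_{t-1}+\frac{b_t(\tau)}d\big(\bk_t\bk_t^\top-I_d\big)\bu_{t-1}+\frac{\mu(y_t)(1-b_tr_{t-1})}{d}\,\bk_t .
\]
This is a polynomial in $\tau$, and $\bu(1)=\bu^*_\ell$. The argument for \eqref{eq:energy} bounds its $L^2$ norm on $|\tau|\le10$, uniformly in $d$. For $\tau\in[-1/\bar b,0]$ we have $b_t(\tau)\in[-1,0]$. Then $\bu_t/(1+1/d)^t$ is a standard channel, with
\[
\omega_t=\frac{1+|b_t(\tau)|/d}{1+1/d},\qquad \beta_t=\frac{|b_t(\tau)|}{1+|b_t(\tau)|/d}.
\]
Fix distinct nodes $\tau_1,\dots,\tau_J\in[-1/\bar b,0]$. The error at $\tau=1$ of Lagrange interpolation through these nodes is
\[
\frac1{2\pi i}\oint_{|\tau|=10}\ \prod_{j\le J}\frac{1-\tau_j}{\tau-\tau_j}\ \frac{\bu(\tau)}{\tau-1}\,d\tau ,
\]
whose $L^2$ norm is $O((2/9)^J)$. So a linear combination of $J$ standard channels approximates $\bu^*_\ell$ to any prescribed accuracy, with coefficients bounded in $d$. Applying $F$ to the same combination of their outputs gives a predictor of bounded sensitivity. Hence $\limsup\estd\le\cE(q)$.
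\end{proof}

\begin{proof}[Proof of Result~\ref{res:even}]
We treat both classes together. For general layers put $\bar\chi=\chi$, and for standard layers put $\bar\chi=\min(\chi,0)$. Let $\bar\Lambda=\E\bar\chi^2$ and $\kappa=d^{1-s}$, so that the claimed threshold is $\ell_*=\log d/(\kappa\bar\Lambda)$.

\emph{Below the threshold.} Let $\ell\le(1-\eta)\ell_*$. By Lemma~\ref{lem:spike} and the law of large numbers, the exponent in the relevant version of \eqref{eq:growth} is at most $(1-\eta/2)\log d$ with probability tending to one. Let $G$ be the event that this holds and the labels are regular. Lemma~\ref{lem:reflect} applies with $\be=\w$, $q=0$ and $\theta=d^{-\eta/2+o(1)}$. The constant predictor $a_0$ attains the resulting bound $\cE(0)$.

\emph{Above the threshold.} Let $\chi_M$ be $\bar\chi$ clipped to $[-M,M]$, and put $\Lambda_M=\E[\chi\chi_M]\ge\E\chi_M^2$. Choose $M$ so that $(1+\eta/2)\Lambda_M>\bar\Lambda$. We use a label-weighted version of Oja's rule, seeded by the first key:
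\[
\bu_1=\frac{\bk_1}{\sqrt d},\qquad
\bu_t=\Big(I_d+\frac{b_t}{d}\bk_t\bk_t^\top\Big)\bu_{t-1},\qquad
b_t=\lambda_t\,d^{1-s/2}\chi_M(y_t).
\]
Set $\lambda_t=1$ for $\lfloor(1+\eta/2)\ell_*\rfloor$ steps, then $\lambda_t=(\log d)^{-1/2}$ for $\lfloor\eta\ell_*/3\rfloor$ steps, and $\lambda_t=0$ afterwards. In the standard case $\beta_t=-b_t$ lies in $[0,1]$: for $s=2$ because $\chi\ge-1$, and for $s\ge4$ once $d$ is large.

Write $\bu_t=m_t\w+\bz_t$ with $\bz_t\perp\w$. Given $\w$ and the earlier examples, $m_t$ and $\bz_t$ have means $(1+\E[b_t(\nu+\delta)]/d)\,m_{t-1}$ and $(1+\E[b_t\nu]/d)\,\bz_{t-1}$. By Lemma~\ref{lem:spike}, the ratio of the second multiplier to the first is $1-\lambda_t\kappa(\Lambda_M+o(1))$. The conditional variances of $m_t$ and $\bz_t$ are at most, respectively,
\begin{align*}
d^{-2}\,\E\big[b_t^2\gamma^2\ip{\bk_t}{\bu_{t-1}}^2\big]&\le C\lambda_t^2\kappa\,\|\bu_{t-1}\|^2/d,\\
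d^{-2}\,\E\big[b_t^2\|\ze\|^2\ip{\bk_t}{\bu_{t-1}}^2\big]&\le\lambda_t^2\kappa\big(Cm_{t-1}^2+(\Lambda_M+o(1))\|\bz_{t-1}\|^2\big).
\end{align*}
Let $\pi_t=\prod_{j=2}^t(1+\E[b_j(\nu+\delta)]/d)$, $X_t=\E m_t^2/\pi_t^2$ and $Y_t=\E\|\bz_t\|^2/\pi_t^2$. Since $\lambda_t^2\le\lambda_t$, there is $\Lambda'=\Lambda_M-o(1)$ such that
\begin{align}
X_t&\le X_{t-1}+C\lambda_t^2\kappa\,(X_{t-1}+Y_{t-1})/d,\label{eq:X}\\
Y_t&\le(1-\lambda_t\kappa\Lambda')\,Y_{t-1}+C\lambda_t^2\kappa\,X_{t-1}.\label{eq:Y}
\end{align}
Hence $X_t+CY_t/(\Lambda'd)$ grows by a factor of at most $1+O(\kappa/d)$ per step. There are $O(\kappa^{-1}\log d)$ active steps, so its total growth is at most $1+o(1)$. From $X_1=1/d$ and $Y_1\le1$ we obtain $X_t=O(1/d)$ for all $t$.

By \eqref{eq:Y}, a phase of $n$ steps at constant $\lambda$ takes $Y$ to at most $e^{-n\lambda\kappa\Lambda'}Y+O(\lambda/d)$. Our choice of $M$ gives $Y=O(1/d)$ after the first phase, and then $Y=o(1/d)$ after the second. Thus $\bar\bu=\sqrt d\,\bu_\ell/\pi_\ell$ satisfies
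\[
\E\|\bar\bu\|^2=O(1),\qquad \E\|\bar\bu_\perp\|^2\to0 .
\]

To see that $\bar\bu$ is not small, we follow \citet{jain2016} and write $\bu_\ell=P\bu_1$, where $(P,\w)$ is independent of the seed. Inequalities \eqref{eq:X} and \eqref{eq:Y} also hold for the recursion started from $\w$, with $X_1=1$ and $Y_1=0$. They show that $\w^\top P\w/\pi_\ell$, whose mean is $1$, has second moment $1+o(1)$. Hence $\|P^\top\w\|/\pi_\ell\ge1-o_P(1)$. Now $\ip{\w}{\bar\bu}=\ip{P^\top\w}{\bk_1}/\pi_\ell$, and the coordinate of $\bk_1$ along an independent direction is asymptotically standard Gaussian. Therefore
\[
\lim_{a\downarrow0}\ \limsup_{d\to\infty}\ \Pr\big(|\ip{\w}{\bar\bu}|\le a\big)=0 ,
\]
and $\bar\bu/\|\bar\bu\|$ is within $o_P(1)$ of $\w$ or $-\w$.

It remains to remove the random length of $\bar\bu$. Use $J+1$ copies of the channel, with queries chosen so that $o_0=\ip{\bar\bu}{\xq}$ and $o_j$ is $\sqrt d$ times the $j$th coordinate of $\bar\bu$, for $1\le j\le J$. The direction of $\bar\bu$ is uniform, so $(o_1,\dots,o_J)/\|\bar\bu\|$ converges in law to $\cN(\bm0,I_J)$. For an even, compactly supported Lipschitz function $\tilde f$, take
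\[
F(\bo)=\tilde f\left(\frac{o_0}{\max\big\{a,\ (J^{-1}\sum_{j=1}^Jo_j^2)^{1/2}\big\}}\right).
\]
For fixed $a>0$, $J$ and $\tilde f$, this readout is Lipschitz and the sensitivity is $O(1)$. Letting $d\to\infty$, and then $a\to0$ and $J\to\infty$, the argument of $\tilde f$ approaches $\pm\w^\top\xq$ in probability. The error therefore approaches $\rho+\E(f(g)-\tilde f(g))^2$, which can be made arbitrarily close to $\rho$. No predictor has error below $\rho$.
\end{proof}

\begin{proof}[Proof of Result~\ref{res:never}]
In case (a), $\delta=\E[g^2-1\mid y]=0$. In case (b), the last statement of Lemma~\ref{lem:growth} applies. In both cases the hypothesis of Lemma~\ref{lem:reflect} holds with $\be=\w$, $q=0$, $\theta=d^{-1+o(1)}$, and $G$ the event that the labels are regular. The constant predictor $a_0$ attains the resulting bound.
\end{proof}

\end{document}
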